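# The Worst-Case Sample Complexity of Eigenspace Similarity Scores for Clustered System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot clustering of linear systems with the eigenvector similarity score used by Ali, Maity and Arafa. Their guarantee concerns distances between estimated eigenspaces. It asks for a number of trajectories proportional to $(\kappa/d)^2$, where $\kappa$ is the ratio of covariance norm to eigengap and $d$ is the separation between clusters. Their algorithm, however, clusters the scores. We show that for the scores the worst-case requirement is $(\kappa/d)^4$.

Consider $M$ systems with Gaussian states, a common covariance in each cluster, $r\ge2$ eigenvectors and failure probability $\epsilon$. In an explicit parameter range, order $r(r^2+\log(M/\epsilon))\kappa^4/d^4$ trajectories are necessary and sufficient for all within-cluster scores to exceed all cross-cluster scores. No post-processing of the scores improves the exponents. For each fixed $M$, we construct two-cluster examples, with $r>M$ and $d\to0$, whose scores are asymptotically independent of the labels whenever the number of trajectories is much larger than $\kappa^2$ and much smaller than $(\kappa/d)^4$.

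## I. Introduction

Linear systems with common dynamics can be identified faster by pooling their data, whereas pooling systems with different dynamics biases the estimate. A federated identification scheme must therefore decide which systems belong together, preferably before training and without collecting their trajectories.

Ali, Maity and Arafa [1] make this decision in one shot. Each of $M$ systems estimates the covariance of its $n$-dimensional terminal state from $N$ rollouts and publishes $r$ leading eigenvectors. It then scores the eigenvectors of every other system against its own covariance, and a server clusters the scores. They prove that the estimated eigenspaces of different clusters stay apart with probability $1-\epsilon$ once

$$N\ \ge\ C\,r\,\big(n+\log(M/\epsilon)\big)\,\kappa^2/d^2. \tag{1}$$

Their link between eigenspaces and scores is qualitative: for simple spectra, a score of exactly one forces equal eigenvectors [1, Lemma 1]. We ask how much of (1) survives when the scores are used.

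**Related Work.** Clustered identification by alternating training and assignment was analyzed in [2], under a good initialization. The score originates in the data valuation method of Amiri, Berdoz and Raskar [3], and Ali and Arafa [4] combined it with hierarchical clustering. We know of no finite-sample guarantee or lower bound for clustering with this score.

Eigenspace estimation itself is well understood, through Davis–Kahan bounds [5], minimax rates [6], relative perturbation bounds [7] and bounds for small gaps [8]. These results do not cover the score, which also depends on the basis inside the eigenspace. The hardness results of [9] concern the information in the trajectories. In our examples the trajectories are informative, and the loss occurs when the score is computed.

We make three contributions.

- **A guarantee for the scores (Theorem 1).** If each cluster has a common covariance, thresholding the scores recovers any number of clusters. The leading term of the sample size is $r(r^2+\log(M/\epsilon))\kappa^4/d^4$.
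- **A lower bound for every score-based rule (Theorem 2).** For each fixed $M$ there are examples, with $r>M$ and $d\to0$, on which all labelings give asymptotically the same law of the scores when $\kappa^2\ll N\ll(\kappa/d)^4$. This range contains the sample size in (1). Neither exponent $4$ can be lowered, even at the expense of the other.
- **Sharpness up to a universal constant (Theorem 3).** The leading term of Theorem 1 is necessary for separating within-cluster from cross-cluster scores. This holds for $r\ge2$, $M\ge6$, small $\epsilon$, large $\kappa$ and $d\le1/3$, provided $d^2\kappa^{1/(r-1)}$ is small relative to $\log(M/\epsilon)$.

Theorems 2 and 3 use repeated eigenvalues inside the leading eigenspace, which the finite-sample assumptions of [1] allow. They do not contradict the theorems of [1]. They show that (1) cannot be extended to the algorithm.

**Notation and Organization.** We write $\lambda_q(H)$ and $v_q(H)$ for the eigenvalues, in decreasing order, and the orthonormal eigenvectors of a symmetric matrix $H$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The constants $c,C>0$ are universal and may change between occurrences. Section II gives the model, Section III the hard examples, and Section IV the bounds. Section V treats the sampling horizon, and Section VI concludes.

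## II. System Model

System $i\in[M]$ evolves as $x_{t+1}=A_ix_t+B_iu_t+w_t$ in $\mathbb R^n$. The initial state, inputs and noise are independent, centered, isotropic Gaussian vectors. Each system observes $N$ independent copies of $x_T\sim\mathcal N(0,\Sigma_i)$, independently of the others, where $\Sigma_i\succ0$. Its sample covariance is

$$\widehat\Sigma_i=\Sigma_i^{1/2}(I+X_i)\Sigma_i^{1/2},$$

where $N(I+X_i)$ is a standard Wishart matrix. As in the experiments of [1], systems in one cluster share their dynamics and noise levels, and hence their covariance.

Fix $r<n$ and define

$$D(H,H')=\sum_{q=1}^r\left|\log\frac{\|Hv_q(H')\|}{\lambda_q(H)}\right|,\qquad D_{ij}=D(\widehat\Sigma_i,\widehat\Sigma_j).$$

The score of [1], a geometric mean of min/max ratios, equals $s_{ij}=e^{-D_{ij}/r}$. The similarity matrix is $S[i,j]=(s_{ij}+s_{ji})/2$. A *score-based rule* is any possibly randomized function of $(s_{ij})_{i\ne j}$. The spectral clustering step of [1] and the hierarchical step of [4] are examples.

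Let $P_i$ project onto the leading $r$-dimensional eigenspace of $\Sigma_i$, and put $\delta_i=(\lambda_r(\Sigma_i)-\lambda_{r+1}(\Sigma_i))/2$. For $\kappa\ge2$ and $0<d\le\sqrt{2r}$, the class $\mathcal F(\kappa,d)$ consists of the instances with

$$\|\Sigma_i\|\le\kappa\delta_i\ \text{ for all } i,\qquad \|P_i-P_j\|_F\ge d\ \text{ for } i,j \text{ in different clusters.}$$

Bound (1) is [1, Remark 5] on this class, with alignment threshold $d/2$.

The scores *separate* if every within-cluster entry of $S$ exceeds every cross-cluster entry. Let $N^\star$ be the least integer such that, for all $N\ge N^\star$ and all instances in $\mathcal F(\kappa,d)$, the scores separate with probability at least $1-\epsilon$. Throughout, $M\ge2$, $\epsilon\le1/2$ and $L=\log(M/\epsilon)$.

It suffices to construct examples at the level of covariances. With $B=I$, unit variances and symmetric $A\succeq0$, the terminal covariance is $g_T(A)$, where

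$$g_T(a)=a^{2T}+2\sum_{t=0}^{T-1}a^{2t}. \tag{2}$$

This function maps $[0,\infty)$ bijectively onto $[2,\infty)$, so every $\Sigma\succeq2I$ occurs at every horizon $T\ge1$. Rescaling covariances changes neither the scores nor membership in $\mathcal F(\kappa,d)$.

## III. A Hard Pair of Systems

Tilting an eigenvector toward a weaker direction lowers $\|\Sigma v_q\|$. A much smaller tilt toward a stronger direction restores it. We repeat this cancellation up the spectrum until the whole discrepancy sits at a large eigenvalue, where its relative size is small. The sweep of plane rotations is the device used by Chan and Li [10] for the Schur–Horn problem.

Fix integers $k\ge0$ and $h\ge1$, and reals $\theta\ge2$ and $0<d\le1/3$. Set

$$r=k+h,\quad n=r+1,\quad \zeta=2d^2,\quad \ell_p=2\theta^{h-p}\ (p\le h),\quad \ell_{h+1}=1,\quad \kappa=4\ell_1=8\theta^{h-1}.$$

Let $\ell_p'=(\ell_p^2-\zeta)^{1/2}$ for $p\in\{1,h+1\}$, and $\ell_p'=\ell_p$ otherwise. Let $G_p$ rotate coordinates $p$ and $p+1$ of $\mathbb R^{h+1}$ by the acute angle $\phi_p$, where

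$$\sin^2\phi_1=\frac{\zeta}{\ell_1^2-\ell_2^2},\qquad \sin^2\phi_p=\frac{\zeta}{\ell_p^2-\ell_{p+1}^2+\zeta}\quad(2\le p\le h).$$

Define

$$\Lambda=\operatorname{diag}(2\ell_1I_k,\ell_1,\dots,\ell_{h+1}),\qquad \Lambda'=\operatorname{diag}(2\ell_1I_k,\ell_1',\dots,\ell_{h+1}'),$$

$$U=I_k\oplus(G_1\cdots G_h),\qquad \Sigma=\Lambda,\qquad \Sigma'=U\Lambda'U^\top.$$

The shared eigenvalue of multiplicity $k$ will supply the noise that hides the difference between $\Sigma$ and $\Sigma'$. For a positive diagonal matrix with entries $\lambda_l$, define the weights

$$\omega_{lq}=\sqrt{\min(\lambda_l,\lambda_q)/\max(\lambda_l,\lambda_q)}.$$

They satisfy $\omega_{lp}\omega_{pq}\le\omega_{lq}$. The weights of $\Lambda$ and $\Lambda'$ agree within a factor of two.

**Lemma 1 (The Hard Pair).** *The pair $\Sigma,\Sigma'$ satisfies the conditions of $\mathcal F(\kappa,d)$, and its projectors obey $d\le\|P-P'\|_F\le2d$. Moreover,*

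$$\max\{D(\Sigma,\Sigma'),D(\Sigma',\Sigma)\}\le32\,d^2/\kappa^2. \tag{3}$$

*With $\eta=2d\sqrt\theta$ and the weights of $\Lambda$,*

$$|U_{lq}|\le\min\{2d\,\omega_{lq}^2,\ \eta\,\omega_{lq}^3\}\qquad(l\ne q). \tag{4}$$

*Proof.* Both matrices have norm at most $2\ell_1$ and satisfy $\lambda_r-\lambda_{r+1}\ge1$. Since $U_{nn}=\cos\phi_h$, we have $\|P-P'\|_F^2=2\sin^2\phi_h\in[d^2,4d^2/3]$.

The first $k$ coordinates contribute nothing to (3), so we omit them. If a symmetric matrix $H$ has $H_{p,p+1}=0$, conjugation by $G_p$ or $G_p^\top$ moves the amount $(H_{pp}-H_{p+1,p+1})\sin^2\phi_p$ from diagonal entry $p$ to diagonal entry $p+1$.

To form $U^\top\Lambda^2U$, we apply $G_1,\dots,G_h$ in this order. To form $U\Lambda'^2U^\top$, we apply them in reverse. At each step one of the two coordinates is still untouched, so the relevant off-diagonal entry is zero. By the choice of angles, each step in either sweep moves exactly $\zeta$. Thus the first diagonal entry falls by $\zeta$, and entries $2,\dots,h$ return to their initial values.

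These entries are $\|\Sigma v_q(\Sigma')\|^2$ and $\|\Sigma'v_q(\Sigma)\|^2$, respectively. Both values of $D$ are therefore at most

$$\tfrac12\log\frac{\ell_1^2-\zeta}{\ell_1^2-2\zeta}\le\frac{\zeta}{\ell_1^2}=\frac{32d^2}{\kappa^2}.$$

For $l<q$, the $(l,q)$ and $(q,l)$ entries of $G_1\cdots G_h$ have modulus at most $\prod_{p=l}^{q-1}\sin\phi_p$, because only $G_p$ connects $p$ with $p+1$. Also,

$$\sin\phi_p\le\frac{2d}{\ell_p}=\eta_p\Big(\frac{\ell_{p+1}}{\ell_p}\Big)^{3/2},\qquad \eta_p=2d\sqrt{\ell_p/\ell_{p+1}^3}.$$

The factor $p=l$ alone gives the first bound in (4). Every $\eta_p$ is at most $\eta$, and only $\eta_{h-1}$ can exceed one. This gives the second bound. ∎

## IV. Theoretical Analysis

### A. Deterministic Bounds on the Score

We first quantify how far apart different eigenspaces push the score. The trace inequality in the proof is the curvature lemma of [6].

**Lemma 2 (Different Eigenspaces).** *Let $H\succeq0$ have eigenvalues $\mu_q$, with $\mu_r>0$. Let $P$ and $Q$ be the leading rank-$r$ projectors of $H$ and $H'$. Then*

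$$D(H,H')\ge\frac{\mu_r^2-\mu_{r+1}^2}{4\mu_1^2}\,\|P-Q\|_F^2.$$

*Proof.* Put $a_q=\|Hv_q(H')\|$. Since $1-x\le|\log x|$, we have $\mu_q^2-a_q^2\le2\mu_1^2|\log(a_q/\mu_q)|$. In an eigenbasis of $H$,

$$\sum_{q\le r}(\mu_q^2-a_q^2)=\sum_{q\le r}\mu_q^2(1-Q_{qq})-\sum_{q>r}\mu_q^2Q_{qq}\ge(\mu_r^2-\mu_{r+1}^2)(r-\operatorname{tr}PQ).$$

Finally, $r-\operatorname{tr}PQ=\|P-Q\|_F^2/2$. ∎

On $\mathcal F(\kappa,d)$, population cross-cluster values of $D$ are thus at least $d^2/\kappa^2$. The hard pair attains this within a factor of $32$.

**Lemma 3 (A Common Covariance).** *Let $\Sigma\succ0$ have leading projector $P$ and half-gap $\delta$, with $\|\Sigma\|\le\kappa\delta$. For $t=0,1$, let $H_t=\Sigma^{1/2}(I+X_t)\Sigma^{1/2}$, where $X_t$ is symmetric, $\|X_t\|\le\xi\le1/(8\kappa)$ and $\|PX_tP\|_F\le\rho$. Then*

$$D(H_1,H_0)\le12\sqrt r\,\rho+26\,r\kappa\xi^2.$$

*Proof.* Interpolate $X_t$ linearly on $[0,1]$ and put $\Delta=X_1-X_0$. Write $\mu_q=\lambda_q(H_t)$, and let $Z$ have columns $z_q=\mu_q^{-1/2}\Sigma^{1/2}v_q(H_t)$ for $q\le r$. Then $Z^\top(I+X_t)Z=I$, so $\|Z\|^2\le2$.

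We have $\|H_t-\Sigma\|\le\kappa\xi\delta\le\delta/8$, so $\mu_r\ge\lambda_{r+1}(\Sigma)+\delta$. The Davis–Kahan $\sin\Theta$ theorem gives

$$\|(I-P)Z\|\le\sqrt{\lambda_{r+1}(\Sigma)/\mu_r}\;\kappa\xi\le\kappa\xi.$$

Hence $\|Z^\top\Delta Z-Z^\top P\Delta PZ\|\le6\kappa\xi^2$, while $\|Z^\top P\Delta PZ\|_F\le4\rho$. It follows that

$$\sum_{q\le r}|z_q^\top\Delta z_q|\le b:=4\sqrt r\,\rho+6r\kappa\xi^2.$$

The ordered eigenvalues are continuous and piecewise analytic in $t$ [11], with $\frac{d}{dt}\log\mu_q=z_q^\top\Delta z_q$. Therefore $\sum_{q\le r}|\log(\lambda_q(H_1)/\lambda_q(H_0))|\le b$.

At $t=0$,

$$\frac{\|H_1v_q(H_0)\|^2}{\mu_q^2}=1+2z_q^\top\Delta z_q+\frac{\|\Sigma^{1/2}\Delta z_q\|^2}{\mu_q}.$$

The middle term has modulus at most $8\xi\le1/2$. The last lies in $[0,8\kappa\xi^2]$, since $\mu_q\ge\delta$. Using $|\log(1+x)|\le2|x|$ for $x\ge-1/2$, we obtain

$$\sum_{q\le r}\left|\log\frac{\|H_1v_q(H_0)\|}{\lambda_q(H_0)}\right|\le2b+8r\kappa\xi^2.$$

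Adding the two bounds proves the claim. ∎

### B. A Sufficient Number of Trajectories

**Theorem 1 (Score Separation).** *Consider any instance in $\mathcal F(\kappa,d)$, with any number of clusters. Suppose that*

$$N\ge C\left[r(r^2+L)\frac{\kappa^4}{d^4}+r(n+L)\frac{\kappa^3}{d^2}\right]. \tag{5}$$

*Then, with probability at least $1-\epsilon$, the pairs with $S[i,j]>\exp(-d^2/(16r\kappa^2))$ are exactly the within-cluster pairs.*

*Proof.* Condition (5) implies $N\ge n+L$. By Gaussian covariance concentration [12], with probability at least $1-\epsilon/2$, every $i$ satisfies $\|X_i\|\le\xi:=C\sqrt{(n+L)/N}$.

On the range of $P_i$, the matrix $P_iX_iP_i$ has the form $\Gamma\Gamma^\top/N-I$, with $\Gamma$ a standard Gaussian $r\times N$ matrix. Let $\sigma$ be the vector of singular values of $\Gamma/\sqrt N$. By Mirsky's inequality, $\|\sigma-\mathbf 1\|$ is an $N^{-1/2}$-Lipschitz function of $\Gamma$. Its mean is at most $\mathbb E\|P_iX_iP_i\|_F\le\sqrt{r(r+1)/N}$. Also, $\|P_iX_iP_i\|_F\le3\|\sigma-\mathbf 1\|$ when $\|X_i\|\le1$. Gaussian concentration therefore gives $\|P_iX_iP_i\|_F\le\rho:=C\sqrt{(r^2+L)/N}$ for all $i$, outside a further event of probability $\epsilon/2$.

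Choose the constant in (5) so that $\sqrt r\rho$ and $r\kappa\xi^2$ are both at most $10^{-3}d^2/\kappa^2$. Since $d^2\le2r$ and $\kappa\ge2$, this implies $\kappa\xi\le1/8$ and $\sqrt{2r}\,\kappa\xi\le d/4$. Within a cluster, Lemma 3 gives $D_{ij}<d^2/(16\kappa^2)$.

Across clusters, we use $\|\widehat P_i-P_i\|_F\le\sqrt{2r}\,\|\widehat\Sigma_i-\Sigma_i\|/\delta_i$, where $\widehat P_i$ is the leading projector of $\widehat\Sigma_i$ ([5]; see [1, Corollary 1]). This gives $\|\widehat P_i-\widehat P_j\|_F\ge d/2$. The eigengap of $\widehat\Sigma_i$ is at least $7\delta_i/4$, and its norm is at most $17\kappa\delta_i/16$. Lemma 2 now gives $D_{ij}\ge d^2/(16\kappa^2)$. ∎

Under separation, single linkage recovers the partition from the number of clusters alone, so the server need not know $\kappa$ or $d$.

### C. Score Fluctuations on the Hard Pair

Sampling could reveal the labels by disturbing the cancellations of Section III. We show that this effect is small. In this subsection and the next, constants in $O(\cdot)$ may depend on $n$.

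The first lemma is a relative perturbation bound in the spirit of [7]. We allow complex perturbations so that Cauchy's estimates will later control derivatives. Transposes involve no conjugation.

**Lemma 4 (Weighted Block Diagonalization).** *Let $\Lambda\succ0$ be diagonal, with distinct entries differing by a factor of at least $3/2$. Group equal entries into blocks. Let $X$ be complex symmetric with $\|X\|\le\xi$, where $\xi$ is small enough in terms of $n$. Then*

$$\Lambda^{1/2}(I+X)\Lambda^{1/2}=W\Lambda(I+Y)W^\top,\qquad W^\top W=I,\qquad (W-I)_{lq}=O(\xi\omega_{lq}).$$

*Here $Y$ is symmetric and block diagonal, with $Y_{JJ}=X_{JJ}+O(\xi^2)$ on each block $J$. Both $W$ and $Y$ are holomorphic in $X$, and real when $X$ is real.*

*Proof.* Call the left side $H$. Fix a block $J$ with entry $\lambda$, an index $q\in J$, and the circle $|z-\lambda|=\lambda/6$. On this circle, $|z-\lambda_l|\ge\max(\lambda,\lambda_l)/6$ for all $l$. Thus $R=(z-\Lambda)^{-1}$ satisfies $\|\Lambda R\|\le6$ and $\sqrt{\lambda\lambda_l}\,|R_{ll}|\le6\omega_{lq}$. Moreover,

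$$(z-H)^{-1}=R+R\Lambda^{1/2}X(I-\Lambda RX)^{-1}\Lambda^{1/2}R.$$

Integrating against $dz/(2\pi\mathrm i)$ gives a symmetric spectral projector $\Pi$, with $(\Pi-I)_{lq}=O(\xi\omega_{lq})$. On $J\times J$, the part of the resolvent that is linear in $X$ equals $\lambda X_{JJ}/(z-\lambda)^2$. Integrating against $1$ and against $z$ therefore gives

$$\Pi_{JJ}=I+O(\xi^2),\qquad (H\Pi)_{JJ}=\lambda\big(I+X_{JJ}+O(\xi^2)\big).$$

Take the columns of $W$ indexed by $J$ to be $\Pi_{\cdot J}\Pi_{JJ}^{-1/2}$. The discs of different blocks are disjoint, so their projectors annihilate each other. Hence $W^\top W=I$, and $W^\top HW$ is block diagonal with blocks $\Pi_{JJ}^{-1/2}(H\Pi)_{JJ}\Pi_{JJ}^{-1/2}$. ∎

Now give each system one of the covariances $\Sigma,\Sigma'$. Write it as $U_i\Lambda_iU_i^\top$, where $(U_i,\Lambda_i)$ is $(I,\Lambda)$ or $(U,\Lambda')$. Express $X_i$ in the basis $U_i$, which does not change its law. Let $W_i,Y_i$ be given by Lemma 4, and let a superscript $\circ$ denote the top-left $k\times k$ block. Put

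$$\alpha_{ijq}=\frac{\|\widehat\Sigma_iv_q(\widehat\Sigma_j)\|^2}{\lambda_q(\widehat\Sigma_i)^2}-1,\qquad\text{so that}\qquad D_{ij}=\tfrac12\sum_{q\le r}|\log(1+\alpha_{ijq})|.$$

With $V=U_i^\top U_j$, we have

$$\alpha_{ijq}=z^\top\Phi z,\qquad z=W_i^\top VW_ju,\qquad \Phi=\widehat\lambda^{-2}\Lambda_i^2(I+Y_i)^2-I. \tag{6}$$

For $q>k$, here $u=e_q$ and $\widehat\lambda=(\Lambda_i(I+Y_i))_{qq}$. For $q\le k$, the vector $u$ is $v_q(Y_j^\circ)$ padded with zeros, and $\widehat\lambda=2\ell_1(1+\mu)$ with $\mu=\lambda_q(Y_i^\circ)$.

**Lemma 5 (Expansion of the Score).** *Let $\|X_i\|,\|X_j\|\le\xi$, with $\xi$ small enough in terms of $n$. Let $\alpha^0_{ijq}$ be the population value of $\alpha_{ijq}$. Then*

$$\alpha_{ijq}=\begin{cases}2\,(u^\top Y_iu-\mu)+O(\xi^2),& q\le k,\\[2pt] \alpha^0_{ijq}+O(\eta\xi+\kappa\xi^2),& k<q\le r.\end{cases}$$

*The same bounds hold for (6) with complex $X_i,X_j$, provided that for $q\le k$ we have $u^\top u=1$, $\|u\|\le2$ and $\mu=O(\xi)$.*

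*Proof.* By (4), $|V_{lq}|\le\omega_{lq}$. Lemma 4 and the inequality $\omega_{lp}\omega_{pq}\le\omega_{lq}$ then give

$$(W_i^\top VW_j)_{lq}=V_{lq}+O(\xi\omega_{lq}).$$

Let $q\le k$. Then $Vu=u$, so $z=u+O(\xi)$. The top block of $\Phi$ is $2(Y_i^\circ-\mu I)+O(\xi^2)$, and its other blocks are $O(1)$. This gives the first case.

Let $q>k$. Row and column $q$ of $\Phi$ vanish. The top block of $\Phi$ is $O(\omega_{1q}^{-4})$ and the corresponding entries of $z$ are $O(\xi\omega_{1q})$, so this block contributes $O(\kappa\xi^2)$.

For any remaining index $l\ne q$, write $\omega=\omega_{lq}$. The entry $\Phi_{ll}$ is $O(\omega^{-4})$ and lies within $O(\xi\omega^{-4})$ of its population value. Thus $\Phi_{ll}z_l^2$ differs from its population value by

$$O\big(\omega^{-4}(\xi V_{lq}^2+\xi\omega|V_{lq}|+\xi^2\omega^2)\big)=O(d^2\xi+\eta\xi+\kappa\xi^2),$$

where we used (4) and $\omega^{-2}\le\kappa$. Since $d^2\le\eta$, the second case follows. ∎

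### D. A Lower Bound for Every Score-Based Rule

A rule may read every digit of every score, so we need convergence in total variation. The next lemma is an elementary case of results on induced measures [13].

**Lemma 6 (Convergence in Variation).** *Let $E$ be a random vector with a density, and let $F,F_N$ be measurable maps into $\mathbb R^m$. Suppose that almost every point has a neighborhood on which $F$ is a smooth submersion and $F_N-F$ tends to zero in both supremum norm and Lipschitz constant. Then $F_N(E)\to F(E)$ in total variation.*

*Proof.* Taking images does not increase total variation distance. By approximation in $L^1$ and a partition of unity, we may assume that the density $p$ is continuous and compactly supported in one small neighborhood of this kind. Choose coordinates there in which $F(x,y)=x$.

The map $\Psi_N(x,y)=(F_N(x,y),y)$ tends to the identity in supremum and Lipschitz norm. It is therefore eventually bi-Lipschitz, and its Jacobian tends uniformly to one. The image density $(p/|\det\nabla\Psi_N|)\circ\Psi_N^{-1}$ differs from $p$ by $o(1)$, uniformly on the bounded image of $\Psi_N$. The two densities have equal mass, so their difference tends to zero in $L^1$. Now project onto $x$. ∎

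For symmetric $k\times k$ matrices $E,E'$, define

$$\psi_q(E,E')=v_q(E')^\top E\,v_q(E')-\lambda_q(E),\qquad f(E,E')=\sum_{q\le k}|\psi_q(E,E')|.$$

Let $E_1,\dots,E_M$ be independent $n\times n$ GOE matrices, with off-diagonal variance $1$ and diagonal variance $2$. Put $f_{ij}=f(E_i^\circ,E_j^\circ)$.

**Theorem 2 (The Scores Lose the Labels).** *Fix $k\ge2$, $h\ge1$ and $M\ge2$. Assign $\Sigma$ or $\Sigma'$ to each system in any fixed way. Let $(\theta,d,N)$ vary so that, with $\kappa=8\theta^{h-1}$,*

$$d^2\theta\to0,\qquad N/\kappa^2\to\infty,\qquad Nd^4/\kappa^4\to0. \tag{7}$$

*(a) The array $(\sqrt N D_{ij})_{i\ne j}$ converges in distribution to $(f_{ij})_{i\ne j}$, whatever the assignment. For distinct $i,j,l$, we have $\mathbb P(S[i,j]>S[i,l])\to1/2$.*

*(b) If $M\le k$, the convergence holds in total variation. Hence the total variation distance between the laws of $(s_{ij})_{i\ne j}$ under any two assignments tends to zero.*

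*Proof.* In fixed dimension, $\sqrt NX_i$ converges to $E_i$ in total variation [14]. We may therefore put $X_i=E_i/\sqrt N$, defining the scores arbitrarily when some $I+X_i$ is not positive definite. Regard $F_N=(\sqrt ND_{ij})$ and $F=(f_{ij})$ as functions of $(E_1,\dots,E_M)$.

*Local convergence.* Almost surely, every $E_i^\circ$ has simple spectrum. Also, every $\psi_q(E_i^\circ,E_j^\circ)$ is almost surely nonzero, because $E_i^\circ$ is not scalar and $v_q(E_j^\circ)$ is an independent uniform direction. Fix such a point.

On a small complex neighborhood of it, $\sqrt NY_i^\circ\to E_i^\circ$ uniformly. Simple eigenvalues, and their eigenvectors normalized by $u^\top u=1$, are locally holomorphic. Lemma 5 therefore shows that the holomorphic functions $\frac12\sqrt N\log(1+\alpha_{ijq})$ converge uniformly to $\psi_q(E_i^\circ,E_j^\circ)$ for $q\le k$. For $q>k$, by (3) and (7), they are

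$$O\big(\sqrt N d^2/\kappa^2+\eta+\kappa/\sqrt N\big)=o(1).$$

By Cauchy's estimates, their derivatives converge on a smaller neighborhood. The limits with $q\le k$ have locally constant sign. Hence $F_N-F\to0$ in supremum norm and Lipschitz constant on a real neighborhood of the point.

This proves convergence in distribution. It follows that $2r\sqrt N(1-S[i,j])$ converges to $f_{ij}+f_{ji}$, jointly over all pairs. The event $f_{ij}+f_{ji}=f_{il}+f_{li}$ has probability zero, because positive rescaling of $E_j$ rescales $f_{ji}>0$ and leaves the other three terms fixed. Exchangeability of $j$ and $l$ completes (a).

*Nondegeneracy.* Let $M\le k$. By Lemma 6, it remains to show that $F$ is a submersion almost everywhere. Let $\mu_i\in\mathbb R^k$ list the eigenvalues of $E_i^\circ$, and define the doubly stochastic matrix

$$O_{ij}[q,p]=\langle v_q(E_j^\circ),v_p(E_i^\circ)\rangle^2.$$

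Then $f_{ij}=\|(O_{ij}-I)\mu_i\|_1$. The entries of $(O_{ij}-I)\mu_i$ are nonzero and sum to zero, so their sign vector $\sigma_{ij}$ is not constant.

Vary the eigenvalues with all eigenvectors held fixed. Then $f_{ij}$ depends only on $\mu_i$, with gradient

$$(O_{ij}^\top-I)\sigma_{ij}\in\mathbf 1^\perp. \tag{8}$$

It suffices to show that, for each $i$, these $M-1$ vectors are almost surely linearly independent. There are finitely many sign vectors, so we may fix them.

Condition on $E_i$. The eigenvector matrices of the other $E_j^\circ$ may be taken independent and Haar distributed on $SO(k)$, and (8) is an analytic function of the $j$th one. Every permutation matrix occurs as a value of $O_{ij}$. The values of (8) thus include $\pm2(e_a-e_b)$ whenever $\sigma_{ij}$ differs at $a$ and $b$, and these vectors span $\mathbf 1^\perp$.

A nonzero analytic function on $SO(k)$ vanishes only on a null set. Hence (8) almost surely avoids any given proper subspace of $\mathbf 1^\perp$. Since $M-1\le k-1=\dim\mathbf 1^\perp$, induction over $j$ gives linear independence. ∎

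Part (b) applies even to a server that knows $\Sigma$ and $\Sigma'$. The sample size in (1) satisfies (7) whenever $d^2\theta\to0$. At that sample size, on the examples of (b), the algorithm of [1] is asymptotically no better than a guess made without data.

**Corollary 1 (Both Exponents Are Optimal).** *Let $M=3$, and let $g$ be any function. Suppose that, whenever $N\ge g(n,r)\,\kappa^ad^{-b}$, some score-based rule recovers every two-cluster instance in $\mathcal F(\kappa,d)$ with probability at least $1/2$. Then $a\ge4$ and $b\ge4$. The values $a=b=4$ are attained.*

*Proof.* Take $k=3$. There are three partitions into two clusters, so under (7) the worst-case success probability is at most $1/3+o(1)$.

If $b<4$, take $h=1$, $\theta=2$, $d\to0$ and $N=\lceil d^{-b'}\rceil$, where $\max(b,0)<b'<4$. If $a<4$, fix $h\ge2$ with $(4-a)(h-1)>b$, and take $d=1/\theta\to0$ and $N=\lceil\kappa^4\rceil$. In both cases (7) holds and eventually $N\ge g(n,r)\kappa^ad^{-b}$, a contradiction. Theorem 1 gives the last claim. ∎

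**Remark 1 (Source of the fourth power).** Different eigenspaces may move $D$ by only $d^2/\kappa^2$. A repeated eigenvalue moves it by order $N^{-1/2}$, because the systems choose unrelated bases inside a shared eigenspace. The two effects balance at $N=(\kappa/d)^4$.

Exact repetition is not needed, since splitting the eigenvalue by a relative amount $o(N^{-1/2})$ changes the law of the data by $o(1)$. Repetition also arises naturally. If $B=I$, a decoupled block of $A$ that is a multiple of a plane rotation produces a double eigenvalue.

### E. A Matching Lower Bound for Score Separation

The next result is non-asymptotic and requires no relation between $M$ and $r$. It allows constant $d$ when $L$ is large.

**Theorem 3 (Sharp Sample Complexity).** *There are a universal $c>0$ and constants $c_r>0$, depending only on $r$, with the following property. Suppose that $n>r\ge2$, $M\ge6$, $\epsilon\le c$, $d\le1/3$, $\kappa\ge1/c_r$ and $d^2\kappa^{1/(r-1)}\le c_rL$. Then*

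$$N^\star\ge c\,r(r^2+L)\,\kappa^4/d^4.$$

*If also $n\le r^2\kappa/d^2$, then $N^\star$ is within universal constant factors of $r(r^2+L)\kappa^4/d^4$.*

*Proof.* Under the last condition the first term dominates (5), so only the lower bound needs proof. Put

$$N=\lfloor c_0\,r(r^2+L)\kappa^4/d^4\rfloor,\qquad \beta=\sqrt{r(r^2+L)/N},$$

so that $d^2/\kappa^2\le\sqrt{c_0}\,\beta$. We choose the universal constant $c_0$ first and $c_r$ afterwards. By taking $c_r$ small, we can make $\beta$ and $\kappa/\sqrt N$ as small as needed.

Use three clusters whose sizes differ by at most one, the third being largest. The first two have the covariances $\Sigma,\Sigma'$ with $k=0$, $h=r$ and $\theta=(\kappa/8)^{1/(r-1)}\ge2$, padded with zeros to dimension $n$. The third has as covariance the projector onto $\operatorname{span}(e_2,\dots,e_{r+1})$. This projector is at distance at least $\sqrt2-2d\ge d$ from both $P$ and $P'$.

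We show that, with probability greater than $\epsilon$, some cross-cluster entry of $S$ strictly exceeds some within-cluster entry. Adding a small multiple of $I$ to each covariance then gives an instance in $\mathcal F(\kappa,d)$ with the same property. Indeed, the leading $r$ sample eigenvalues are almost surely simple and positive, so the scores are almost surely continuous under this change, and Fatou's lemma applies.

*A high cross-cluster score.* Let systems $1$ and $2$ lie in the first and second clusters. With probability at least $1/2$, Lemma 5 applies in dimension $r+1$ with $\xi=O_r(N^{-1/2})$. Since $\eta\le2\sqrt{c_rL}$,

$$\max(D_{12},D_{21})\le32\sqrt{c_0}\,\beta+O_r\big(\sqrt{c_rL/N}+\kappa/N\big)\le33\sqrt{c_0}\,\beta.$$

On this event, $1-S[1,2]\le33\sqrt{c_0}\,\beta/r$.

*A spread spectrum in the third cluster.* Each sample covariance in this cluster is, on its range, a normalized $r\times r$ Wishart matrix $H$. Put $m=\lfloor r/2\rfloor$ and

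$$J(H)=\sum_{q\le m}\log\frac{\lambda_q(H)}{\lambda_{r+1-q}(H)}.$$

Let $H_{11}$ be the leading $m\times m$ block and $H_{12}$ the $m\times m$ block next to it. Then $H_{12}=H_{11}^{1/2}\Xi/\sqrt N$, where $\Xi$ is a standard Gaussian matrix. Apply Ky Fan's principle to the vectors $(a_q,\pm b_q)/\sqrt2$, where $a_q,b_q$ are the singular vectors of $H_{12}$. This gives

$$\sum_{q\le m}\big(\lambda_q(H)-\lambda_{r+1-q}(H)\big)\ge2\|H_{12}\|_*.$$

When $\|H-I\|\le1/2$, we therefore have

$$J(H)\ge\frac{\|\Xi\|_*}{2\sqrt N}\ge\frac{\|\Xi\|_F}{2\sqrt N}\cdot\frac{\|\Xi\|_F}{\|\Xi\|}.$$

The two factors are independent. The second exceeds $c\sqrt m$ with probability at least $1/2$. Treating one entry of $\Xi$ separately shows that $\|\Xi\|_F^2\ge c(m^2+L)$ with probability at least $ce^{-L/2}$. The event $\|H-I\|>1/2$ has probability at most $2e^{-cN}$, which is negligible in comparison when $\beta$ is small. Thus

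$$\mathbb P\big(J(H)\ge c_1\beta\big)\ge c_1e^{-L/2}=c_1\sqrt{\epsilon/M}$$

for a universal $c_1\in(0,1)$ that does not depend on $c_0$.

*A low within-cluster score.* Reserve one system $j$ of the third cluster. At least $M/6$ others remain. Let $i$ maximize $J(\widehat\Sigma_i)$ among them. By independence, $J(\widehat\Sigma_i)\ge c_1\beta$ with probability at least $c_1\sqrt\epsilon/6$. From the definition of $D$,

$$D_{ij}\ge J(\widehat\Sigma_i)-\sum_{q\le m}\log\frac{\|\widehat\Sigma_iv_q(\widehat\Sigma_j)\|}{\|\widehat\Sigma_iv_{r+1-q}(\widehat\Sigma_j)\|}.$$

The leading eigenvectors of system $j$ form an independent Haar basis of the common range. Reversing their order changes the sign of the sum, so the sum is nonpositive with conditional probability at least $1/2$. In that case,

$$1-S[i,j]\ge\tfrac12\big(1-e^{-c_1\beta/r}\big)\ge c_1\beta/(4r).$$

Choose $c_0$ with $33\sqrt{c_0}<c_1/4$. Then $S[1,2]>S[i,j]$ with probability at least $c_1\sqrt\epsilon/24$, which exceeds $\epsilon$ when $\epsilon$ is small. Hence $N^\star>N$. ∎

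**Remark 2 (Well-separated eigenvalues).** Excluding nearly repeated eigenvalues does not restore (1). Take $k=0$, $h=2$ and three systems with covariances $\Sigma,\Sigma,\Sigma'$. Consider the point

$$X_1=t(e_1e_2^\top+e_2e_1^\top),\qquad X_2=X_3=0,\qquad t^2=4800\,d^2/\kappa^3.$$

There, $\|\widehat\Sigma_1e_2\|^2=\ell_2^2(1+\theta t^2)$ and $\lambda_2(\widehat\Sigma_1)\le\ell_2$, with $\theta t^2=600d^2/\kappa^2\le1$. Hence $D_{12}\ge\theta t^2/4$, and

$$1-S[1,2]\ge\theta t^2/32>16d^2/\kappa^2\ge1-S[2,3].$$

The strict inequality persists near this point. The Cramér rate of the point is $-\frac12\log(1-t^2)\le t^2$. Separation therefore fails with probability at least $\exp(-4800Nd^2/\kappa^3-o(N))$, whereas (1) would require an error exponent of order $d^2/\kappa^2$.

## V. Example: Dependence on the Horizon

The horizon analysis in [1, Remark 2] gives sample sizes growing like $T^2$ when $\|A\|=1$, and like $\|A\|^{4T}$ when $\|A\|>1$. For the scores, these exponents double.

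Fix $a\ge1$, $M\ge3$, $k=M$ and $h\ge2$. Put $\tau=1/(h-1)$, which can be made arbitrarily small. For large $T$, choose $\theta$ so that $6\ell_1=g_T(a)$, and take $d=1/\theta$. By (2), the covariances $3\Sigma$ and $3\Sigma'$ come from systems with $\|A\|=a$, $B=I$ and unit variances.

The state dimension is fixed, the eigengaps at $r$ are of constant order, $\kappa=\frac23g_T(a)$, and $d$ is of order $\kappa^{-\tau}$. Lemma 4 gives $\|\widehat P_i-P_i\|_F=O_{\mathbb P}(N^{-1/2})$ uniformly in $T$. Thresholding projector distances therefore succeeds once $N\gg d^{-2}$. Table I compares the three scales.

*Table I. Orders of the number of trajectories as $T\to\infty$.*

| | $a=1$ | $a>1$ |
|---|---|---|
| Projector distances succeed above | $T^{2\tau}$ | $a^{4\tau T}$ |
| Sample size in (1) | $T^{2(1+\tau)}$ | $a^{4(1+\tau)T}$ |
| Threshold for score-based rules | $T^{4(1+\tau)}$ | $a^{8(1+\tau)T}$ |

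By Theorem 2, every score-based rule is asymptotically at chance level when $N$ is at least the order of the second row and negligible relative to the third. By Theorem 1, a large multiple of the third row suffices for any fixed $\epsilon$.

## VI. Conclusion

Passing from eigenspace distances to the similarity score raises the worst-case dependence on $\kappa/d$ from the second power to the fourth. Thresholding attains this rate, and no score-based rule improves either exponent. In the range of Theorem 3, the sample complexity of score separation is determined up to a universal constant. The loss can be avoided without further communication, because the server of [1] already receives the eigenvectors and can compare their projectors directly.

Three questions remain open. Our total variation bound needs $r>M$, and we do not know whether it holds when $M$ is much larger than $r$. We have not determined the exact rate at fixed confidence for well-separated leading eigenvalues. Finally, our upper bound covers thresholding and single linkage, and spectral clustering may need more trajectories.
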